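# The Price of Launching at Customers in the Traveling Salesman Problem with Drone

Claude

*Autonomous unpublished manuscript*

## Abstract

In the traveling salesman problem with drone (TSP-D), the truck and the drone can meet only at the depot and at customers. A cancelled order therefore removes a meeting point, and the optimal delivery time can go up. We ask by how much. Equivalently, we ask how much can be saved if the vehicles may meet anywhere. We consider one drone of unlimited range that is between $\beta\ge 1$ and $\alpha$ times as fast as the truck. Earlier results bound the factor by $1+\alpha$. We determine its worst-case value exactly whenever $\alpha\ge 2+1/\beta$, and up to an additive $1/2$ otherwise. For proportional travel times ($\alpha=\beta$), the factor equals $(1+\alpha)/2$ when $1+\sqrt2\le\alpha\le5$. It stays below $3+\sqrt2$ for every $\alpha$ and tends to $3+\sqrt2$ as $\alpha$ grows. For uniformly random customers in a square, the ratio of the expected delivery times tends to $2$ when first the number of customers and then $\alpha$ tend to infinity.

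## 1 Introduction

A truck that carries a drone can make two deliveries at once, provided that the vehicles meet after every flight. In the TSP-D of Agatz, Bouman and Schmidt [2016], these meetings take place at customer locations or at the depot. Each customer thus has two roles: it is a delivery to be made, and it is a place from which other deliveries can be launched.

This has a consequence with no counterpart in the metric traveling salesman problem (TSP). When an order is cancelled, a truck working alone skips the address and finishes no later. A truck with a drone may have needed that address as a meeting point. Even after complete re-optimization, serving fewer customers can take longer.

In this paper, we ask how much longer. The answer also measures the cost of the modeling assumption itself, since adding a customer on the truck's route is the same as adding a meeting point. It thus bounds the savings from launching along roads, from parking lots, or from any other additional sites.

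Let $\alpha$ be the largest speed-up of the drone over the truck. Agatz et al. show that an optimal truck-only tour takes at most $1+\alpha$ times as long as an optimal TSP-D tour. Hence cancellations cost at most a factor $1+\alpha$, and we are not aware of a better bound. It leaves open the possibility that the entire benefit of the drone depends on having customers in the right places.

Our results concern symmetric travel times and a single drone of unlimited range whose speed-up lies between $\beta\ge1$ and $\alpha$. As in the original model, the truck may wait for the drone and may revisit nodes. The contributions are as follows.

1. We prove that for $\alpha\ge2+1/\beta$, and in particular for every $\alpha\ge3$, the worst-case factor is exactly
$$\min_{q=1,2,\dots}\left\{3+\frac{\alpha-5}{2q}+\frac{(q-1)(q-2)}{\beta q}\right\}.$$
For smaller $\alpha$ we do not obtain the exact value, but our bounds differ by at most $1/2$.
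2. We deduce that the factor is always less than $3+\sqrt{2\alpha/\beta}$. It can therefore be large only if the drone's speed advantage is uneven. For proportional travel times, the best bound valid for all speeds is $3+\sqrt2$; see Table 1.
3. For $n$ uniform customers in the unit square, with $n$ and then $\alpha$ tending to infinity, we show that the expected optimal time is asymptotic to $\sqrt{2n/\alpha}$. This is twice the time needed if the vehicles may meet anywhere.

| $\alpha$ | 1 | 2 | 3 | 5 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| earlier bound | 2 | 3 | 4 | 6 | 11 | 101 | $\infty$ |
| worst-case factor | in $[\frac43,\frac32]$ | in $[\frac32,\frac74]$ | 2 | 3 | 3.74 | $\approx4.349$ | $3+\sqrt2$ |

Table 1: Worst-case effect of cancellations for proportional travel times

Section 2 reviews related work and Section 3 defines the problem. Section 4 constructs instances in which cancellations are expensive. Section 5 gives a repair procedure and derives the worst-case factor. Section 6 treats uniform instances, and Section 7 lists open questions.

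## 2 Related Literature

Delivery by a truck and a drone was introduced by Murray and Chu [2015] and Agatz et al. [2016]. Most worst-case results compare it with truck-only delivery. Besides the tight factor $1+\alpha$ of Agatz et al. [2016, Theorem 4.1], there are bounds for fleets by Wang et al. [2017] and Poikonen et al. [2017]. Closer to our question, Morandi et al. [2023] bound the cost of forbidding the truck to revisit nodes. They do so by letting the truck wait during flights, and they keep the set of nodes fixed.

Several papers allow meetings away from customers. Marinelli et al. [2018] and Masone et al. [2022] study launches along edges and assess the savings computationally. Carlsson and Song [2018] allow meetings anywhere in the plane and show that the gain over truck-only delivery is proportional to the square root of the speed ratio. Our estimate for unrestricted meetings in Section 6 follows their approach of sweeping routes and area bounds. We prove it in order to compare it with the TSP-D in the same model. Lee et al. [2026] give a limit theorem and bounds on the limiting constant for random truck-and-drone instances. We do not use their results.

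Our question is an analogue of the Steiner ratio [Gilbert and Pollak, 1968], which measures how much additional points can shorten a spanning tree. The repair procedure borrows two ideas. Connecting a sample of the customers and serving the others from the sample comes from connected facility location [Gupta et al., 2003, Eisenbrand et al., 2010]. Averaging over shifts of a periodic pattern along a tour is the tour partitioning argument of Haimovich and Rinnooy Kan [1985]. In those problems the costs add up. For an exact answer here, both the upper and the lower bound must account for the time during which the two vehicles move in parallel.

## 3 Problem Definition

Let $M$ be a set of locations containing the depot $v_0$. The travel times of the truck and the drone are metrics $c$ and $c^d$ on $M$. For given $1\le\beta\le\alpha$, we assume
$$\frac{c(u,v)}{\alpha}\le c^d(u,v)\le\frac{c(u,v)}{\beta}\qquad\text{for all }u,v\in M. \tag{1}$$
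The travel times are *proportional* if $\alpha=\beta$. Some locations may be unsuitable for drone delivery. Our upper bounds in Sections 4 and 5 allow such locations, and our examples do not use them. We write $c(P)$ for the total truck time of a walk or tree $P$, and $c^d(v,S)=\min_{u\in S}c^d(v,u)$.

An instance is a finite set $V\subseteq M$ with $v_0\in V$. Its other nodes are the customers. An *operation* consists of a truck walk $P$ in $V$, from a start node $s$ to an end node $s'$, and at most one *drone node* $w\in V$ that is suitable for drone delivery. Its duration is
$$\max\{c(P),\ c^d(s,w)+c^d(w,s')\}$$
if it has a drone node, and $c(P)$ otherwise. If $P$ is a single node, the truck waits and we call the operation a *loop*.

A *solution* is a sequence of operations whose walks join up to a closed truck route from $v_0$, such that every customer lies on this route or is a drone node. Its duration is the sum of the durations of its operations, and $Z(V)$ denotes the minimum duration. This is the TSP-D with unlimited range. Deleting a flight never increases the duration of an operation.

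The quantity we study is
$$\rho(\alpha,\beta)=\sup\frac{Z(U)}{Z(V)},$$
where the supremum is over all spaces satisfying (1) and all instances $\{v_0\}\subsetneq U\subseteq V$.

For the second interpretation, let
$$Z^{\rm free}(U)=\inf\{Z(V): U\subseteq V\subseteq M,\ V\text{ finite}\}.$$
This is the time needed to serve $U$ if the vehicles may meet anywhere in $M$. Indeed, a solution for $V$ gives such a plan for $U$. Conversely, such a plan becomes a TSP-D solution once the nodes of its truck route are declared customers. Hence $\rho(\alpha,\beta)$ is also the supremum of $Z(U)/Z^{\rm free}(U)$.

To state our bounds, put $\ell_k=2+2(k-1)/\beta$ for $k\ge1$. For $z\ge1$ and integers $q\ge1$, define
$$F_q(z,\beta)=1+\frac{z-1+2\sum_{k=1}^{q-1}\ell_k}{2q}=3+\frac{z-5}{2q}+\frac{(q-1)(q-2)}{\beta q}, \tag{2}$$
and let $F(z,\beta)=\min_{q\ge1}F_q(z,\beta)$. For $z\le5$ the minimum is attained at $q=1$ and equals $(1+z)/2$.

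## 4 Theoretical Insights

In Section 4.1 we derive a lower bound on the duration of a solution. We apply it to a single cancellation in Section 4.2 and to many cancellations in Section 4.3.

### 4.1 A lower bound for the TSP-D

Agatz et al. bound the duration from below by the maximum of the driving time and the flying time. Part (a) of the next lemma is their bound on the flying time. Part (b) shows that the two times can nearly be added when the truck visits few nodes.

**Lemma 4.1.** *Consider a solution for $V$ of duration $t$, and let $S$ be the set of nodes on its truck route.*

*(a) We have $t\ge\sum_{v\in V\setminus S}2c^d(v,S)$.*

*(b) There are a spanning tree $\Gamma$ of $S$ and a set $X\subseteq V\setminus S$ with $|X|\le|S|-1$ such that*
$$t\ge c(\Gamma)+\sum_{v\in V\setminus(S\cup X)}2c^d(v,S).$$

*Proof.* Each $v\notin S$ is the drone node of an operation, which lasts at least $2c^d(v,S)$. Different nodes have different operations. This proves (a).

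For each $v\in S\setminus\{v_0\}$, mark the edge traversal by which the truck first reaches $v$. The marked edges form a spanning tree $\Gamma$ of $S$. At most $|S|-1$ operations contain a marked traversal, and together they last at least $c(\Gamma)$. Let $X$ consist of their drone nodes outside $S$. Applying the argument for (a) to the other operations proves (b). □

### 4.2 Removing a single customer

Consider a star with center $s$ and $N+1$ leaves, one of which is the depot. Each edge has truck time $\alpha/2$, and $c^d=c/\alpha$. Let $U$ be the set of leaves and $V=U\cup\{s\}$. The truck can drive to $s$, wait there for $N$ loops and return, so $Z(V)\le N+\alpha$. Without $s$, Lemma 4.1(b) gives
$$Z(U)\ge\alpha(|S|-1)+2\bigl(N-2(|S|-1)\bigr),$$
which is at least $2N$ if $\alpha\ge4$. One cancellation can thus nearly double the delivery time. For proportional travel times, it cannot do more.

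**Proposition 4.1.** *For proportional travel times, $Z(V\setminus\{s\})\le2Z(V)$ for every customer $s$. The factor $2$ is best possible for every $\alpha\ge4$.*

*Proof.* Let $s'$ be a node of $V\setminus\{s\}$ nearest to $s$. In an optimal solution for $V$, delete any flight serving $s$ and replace all other occurrences of $s$ by $s'$. For $v\in V\setminus\{s\}$ we have $c(s',v)\le c(s',s)+c(s,v)\le2c(s,v)$, and the same holds for $c^d$. So each duration at most doubles. The star shows tightness. □

The star yields two further facts.

**Observation 4.1.** *If flights are subject to a range limit, the ratio $Z(U)/Z(V)$ can approach $\alpha$, even for proportional travel times.*

To see this, limit flights to time $1$. The above solution for $V$ remains feasible. Without $s$, the drone cannot serve one leaf from other leaves, so $Z(U)=\alpha(N+1)$. Thus no bound independent of the speed holds under arbitrary range limits.

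**Observation 4.2.** *We have $\rho(1,1)\ge4/3$.*

Take $\alpha=1$ and $N$ even. From $s$, the two vehicles can serve one leaf each and return in time $1$, so $Z(V)\le N/2+1$. Without $s$, delete all flights to nodes on the truck route. An operation with $e$ truck edges then either serves at most $e$ customers in time $e$, or at most $e+1$ customers in time $\max\{e,2\}$. Hence $Z(U)\ge2N/3$.

### 4.3 Removing many customers

We now cancel all the meeting points of a solution in which both vehicles move almost all the time.

**Theorem 4.1.** *For all $1\le\beta\le\alpha$ we have $\rho(\alpha,\beta)\ge F(\alpha,\beta)$.*

*Proof.* Take nodes $s_i$ and $w_i$, with indices modulo $N\ge3$, and the following edges:

- $s_{i-1}s_i$, with truck time $1$ and drone time $1/\beta$;
- $s_{i-1}w_i$ and $w_is_i$, each with truck time $\alpha/2$ and drone time $1/2$.

Let $c$ and $c^d$ be the shortest path metrics. They satisfy (1) because every edge does. Let $V$ contain all nodes, let $U=\{w_0,\dots,w_{N-1}\}$, and let $w_0$ be the depot.

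For $V$, the truck drives from $w_0$ to $s_0$. For $i=1,\dots,N-1$, it moves from $s_{i-1}$ to $s_i$ while the drone serves $w_i$. It then returns to $w_0$. Thus
$$Z(V)\le N-1+\alpha. \tag{3}$$

View $U$ as $N$ equally spaced points on a circle of circumference $N$, and let $\delta$ be the distance along this circle. For distinct $u,v\in U$,
$$c(u,v)=\alpha-1+\delta(u,v),\qquad 2c^d(u,v)=\ell_{\delta(u,v)}.$$
Apply Lemma 4.1 to an optimal solution for $U$, and put $m=|S|$. The points of $S$ cut the circle into gaps. Let $G$ be the length of a longest gap.

We first bound $G$. The truck alone can serve $U$ in time $\alpha N$. Using Lemma 4.1(a) and $\ell_k\ge2k/\beta$, we get
$$\alpha N\ge Z(U)\ge\frac2\beta\sum_{j=1}^{G-1}\min\{j,G-j\}\ge\frac{G^2-1}{2\beta}.$$
Hence $G\le\sqrt{2\alpha\beta N+1}$.

Next, draw each edge of $\Gamma$ as a shortest arc of the circle. Together with $S$, these arcs form a connected set, so they cover all gaps except at most one. Therefore
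$$c(\Gamma)\ge(\alpha-1)(m-1)+N-G. \tag{4}$$

To bound the flights, put $\lambda=F(\alpha,\beta)-1\ge0$. Let $q$ be the smallest index with $\ell_q\ge\lambda$, and let $\sigma=\sum_{k=1}^{q-1}(\lambda-\ell_k)$. By (2), the inequality $1+\lambda\le F_q(\alpha,\beta)$ reads
$$2\lambda+2\sigma\le\alpha-1. \tag{5}$$
At least $N-2m$ nodes of $U$ lie outside $S\cup X$. For each $k\ge1$, at most $2m$ nodes have $\delta(v,S)=k$. Consequently
$$\sum_{v\in U\setminus(S\cup X)}2c^d(v,S)\ge\lambda(N-2m)-2m\sigma. \tag{6}$$

Adding (4) and (6) and using (5), we obtain
$$\begin{aligned}Z(U)&\ge(1+\lambda)N-G-(\alpha-1)+m(\alpha-1-2\lambda-2\sigma)\\&\ge F(\alpha,\beta)N-G-(\alpha-1).\end{aligned}$$
Compare this with (3) and let $N\to\infty$. □

## 5 A Repair Procedure

We now turn a solution for $V$ into a solution for any $U\subseteq V$. Section 5.1 finds a substitute meeting point in every operation. Section 5.2 uses a periodic selection of these points, and Section 5.3 compares the result with Theorem 4.1. Throughout, let
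$$\gamma=\max\bigl\{\alpha,\ \min\{1+\alpha,\ 2+1/\beta\}\bigr\}. \tag{7}$$
Note that $\alpha\le\gamma\le\alpha+1$, and that $\gamma=\alpha$ if $\alpha\ge2+1/\beta$.

### 5.1 Finding substitute meeting points

Start from an optimal solution for $V$ and delete all flights that serve nodes outside $U$. If no flight remains, shortcutting the truck route shows that $Z(U)\le Z(V)$. We assume from now on that some flight remains.

An operation without a drone node can be merged with an adjacent operation that has one, by concatenating their truck walks. The merged operation lasts no longer than the two together, because $c^d\le c$ and the triangle inequality holds. Repeating this, we obtain operations $o_1,\dots,o_N$ that all have a drone node in $U$.

Let $o_i$ have start node $s_{i-1}$, end node $s_i$, truck walk $P_i$, drone node $w_i\in U$ and duration $t_i$. Then $s_0=s_N=v_0$ and $T:=\sum_it_i\le Z(V)$. Every node of $U$ lies on some $P_i$ or equals some $w_i$. Moreover,
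$$c(P_i)\le t_i,\qquad c^d(s_{i-1},w_i)+c^d(w_i,s_i)\le t_i. \tag{8}$$

**Lemma 5.1.** *For each $i$ there are a node $p_i\in U$ and a walk $P_i'$ from $s_{i-1}$ to $s_i$ that contains $p_i$ and all nodes of $U$ on $P_i$, such that*
$$c^d(s_{i-1},p_i)+c^d(p_i,s_i)\le t_i, \tag{9}$$
$$c(P_i')+2c^d(p_i,w_i)\le\gamma t_i. \tag{10}$$

*Proof.* By (1) and (8), we have $c(s_{i-1},w_i)+c(w_i,s_i)\le\alpha t_i$. If $P_i$ contains no node of $U$, take $p_i=w_i$ and $P_i'=(s_{i-1},w_i,s_i)$. Then (9) holds, and the left side of (10) is at most $\alpha t_i$.

Otherwise we take the better of two choices.

The first choice is $p_i=w_i$. We obtain $P_i'$ from $P_i$ by adding a round trip to $w_i$ from whichever of $s_{i-1}$ and $s_i$ is nearer for the truck. Then (9) holds, and the left side of (10) is at most $(1+\alpha)t_i$.

The second choice is $P_i'=P_i$, with $p_i$ any node of $U$ on $P_i$. The left side of (9) is then at most $t_i/\beta$. Bounding $c^d(p_i,w_i)$ once through $s_{i-1}$ and once through $s_i$ gives $2c^d(p_i,w_i)\le t_i/\beta+t_i$. So the left side of (10) is at most $(2+1/\beta)t_i$. □

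Split $P_i'$ at an occurrence of $p_i$ into a first part $P_i^-$ and a second part $P_i^+$. To avoid boundary cases, we extend the sequence to all integers $i$. For $i\le0$ and $i>N$, we let $t_i=0$ and $s_i=w_i=p_i=v_0$, and all walks consist of the single node $v_0$.

### 5.2 Constructing a solution for the remaining customers

Fix an integer $q\ge1$ and a shift $r\in\{0,\dots,2q-1\}$. Call an index $i$ a *stop* if $i\equiv r\pmod{2q}$. We go through the stops in increasing order, from one below $-q$ to one above $N+q$. At stop $i$ we perform two steps.

**Wait.** The truck stays at $p_i$ while the drone serves $w_{i-q+1},\dots,w_{i+q-1}$ by loops.

**Move.** In a single operation, the drone serves $w_{i+q}$ and the truck travels from $p_i$ to $p_{i+2q}$ along
$$P_i^+,\ P_{i+1},\ \dots,\ P_{i+2q-1},\ P_{i+2q}^-, \tag{11}$$
skipping all nodes outside $U$.

Flights to the dummy nodes $w_j=v_0$ are omitted. The resulting route starts and ends at the depot and uses only nodes of $U$. Every $w_j$ is served, and every node of $U$ on the old truck route is on the new one. We therefore have a solution for $U$. Let $T_r$ be its duration.

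**Lemma 5.2.** *We have $\frac1{2q}\sum_{r=0}^{2q-1}T_r\le F_q(\gamma,\beta)\,T$.*

*Proof.* Every integer is a stop for exactly one shift. It thus suffices to bound the two steps at stop $i$ and to sum over all $i\in\mathbb Z$.

We claim that the Move step at $i$ lasts at most
$$c(P_i^+)+\sum_{j=i+1}^{i+2q-1}t_j+c(P_{i+2q}^-). \tag{12}$$
For the truck, this follows from (8). For the drone, consider the walk (11) with $P_{i+q}$ replaced by $(s_{i+q-1},w_{i+q},s_{i+q})$. By (8) and $c^d\le c$, its drone time is at most (12). The actual flight is a shortcut of this walk, which proves the claim.

Add to (12) the duration $2c^d(p_i,w_i)$ of the loop serving $w_i$, and sum over $i$. By (10), the total is at most
$$(\gamma+2q-1)T. \tag{13}$$

It remains to count the loops serving $w_{i\pm k}$ for $1\le k\le q-1$. Since $c^d(s_{j-1},s_j)\le t_j/\beta$, we have
$$c^d(p_i,w_{i+k})\le c^d(p_i,s_i)+\frac1\beta\sum_{j=i+1}^{i+k-1}t_j+c^d(s_{i+k-1},w_{i+k}),$$
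$$c^d(p_i,w_{i-k})\le c^d(s_{i-1},p_i)+\frac1\beta\sum_{j=i-k+1}^{i-1}t_j+c^d(w_{i-k},s_{i-k}).$$
Add the two inequalities and sum over $i$. The first terms contribute at most $T$ by (9). The last terms contribute at most $T$ by (8), after shifting indices. The middle terms contribute $2(k-1)T/\beta$. A loop covers its distance twice, so the loops for this $k$ last at most $2\ell_kT$ in total.

Together with (13), this gives
$$\sum_rT_r\le\Bigl(\gamma+2q-1+2\sum_{k=1}^{q-1}\ell_k\Bigr)T=2q\,F_q(\gamma,\beta)\,T.\qquad\square$$

### 5.3 The worst-case factor

**Theorem 5.1.** *For all $1\le\beta\le\alpha$, with $\gamma$ as in (7),*
$$F(\alpha,\beta)\le\rho(\alpha,\beta)\le F(\gamma,\beta).$$
*If $\alpha\ge2+1/\beta$, then $\rho(\alpha,\beta)=F(\alpha,\beta)$. Otherwise the two bounds are $(1+\alpha)/2$ and $(1+\gamma)/2$, and they differ by at most $1/2$.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, choose the best $q$ and the best shift in Lemma 5.2. The case in which no flight remains is covered because $F\ge1$. If $\alpha\ge2+1/\beta$, then $\gamma=\alpha$. Otherwise $\alpha\le\gamma\le\min\{3,\alpha+1\}$, and both minima are attained at $q=1$. □

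**Corollary 5.1.**

*(a) For all $1\le\beta\le\alpha$ we have $\rho(\alpha,\beta)<3+\sqrt{2\alpha/\beta}$.*

*(b) For fixed $\kappa\ge1$, we have $\rho(\kappa\beta,\beta)\to3+\sqrt{2\kappa}$ as $\beta\to\infty$. In particular, $\sup_\alpha\rho(\alpha,\alpha)=3+\sqrt2$.*

*(c) For $1+\sqrt2\le\alpha\le5$ we have $\rho(\alpha,\alpha)=(1+\alpha)/2$.*

*(d) For $\alpha\ge3$ we have $\rho(\alpha,1)=\min_{q=1,2,\dots}\{q+(\alpha-1)/(2q)\}$.*

*Proof.* For (a), put $u=\sqrt{\alpha\beta/2}$ and $q=\lceil u\rceil$. Since $\gamma-5<\alpha$ and $(q-1)(q-2)/q\le q-1<u$,
$$F_q(\gamma,\beta)<3+\frac{\alpha}{2u}+\frac u\beta=3+\sqrt{2\alpha/\beta}.$$
For (b), note that for $\alpha\ge5$ and every $q$,
$$F_q(\alpha,\beta)\ge3+\frac{\alpha-5}{2q}+\frac{q-3}{\beta}\ge3+\sqrt{\frac{2(\alpha-5)}\beta}-\frac3\beta.$$
Combine this with (a). Parts (c) and (d) follow from Theorem 5.1 and (2), since $\alpha\ge2+1/\alpha$ holds exactly when $\alpha\ge1+\sqrt2$. □

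Part (d) covers the setting in which we know only that the drone is never slower than the truck and at most $\alpha$ times as fast. There the worst-case factor grows like $\sqrt{2\alpha}$. By contrast, suppose that the truck uses the Manhattan metric and the drone flies in straight lines at the same or any higher speed. Then $\alpha/\beta=\sqrt2$, and (a) bounds the factor by $4.69$. The entries of Table 1 follow from Theorem 5.1 and Observation 4.2.

## 6 Uniform Instances

The instances of Section 4.3 are specially designed networks. We now show that the restriction on meeting points is also costly on random instances when the drone is very fast.

Let $M$ be the plane, let $c$ be the Euclidean distance, and let $c^d=c/\alpha$. The instance $U_n$ consists of a depot at the origin and $n$ independent uniform customers in $[0,1]^2$, all suitable for drone delivery.

**Theorem 6.1.** *There are absolute constants $C$ and $\alpha_0$ such that, for every $\alpha\ge\alpha_0$ and all $n$ sufficiently large in terms of $\alpha$,*
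$$\left|\frac{\mathbb E\,Z(U_n)}{\sqrt{n/\alpha}}-\sqrt2\right|\le C\alpha^{-1/4},\qquad\left|\frac{\mathbb E\,Z^{\rm free}(U_n)}{\sqrt{n/\alpha}}-\frac1{\sqrt2}\right|\le C\alpha^{-1/4}.$$

For the proof, put $\varepsilon=\alpha^{-1/4}$ and assume $\varepsilon\le1/10$. Scale the square to a square $Q$ of area $A=n/\alpha$, so that there are on average $\alpha$ customers per unit area. We must show that the two expectations are now $(\sqrt2+O(\varepsilon))A$ and $(1/\sqrt2+O(\varepsilon))A$. All implied constants are absolute, and $n$ is large enough that $\sqrt A\le\varepsilon A$.

### 6.1 Upper bounds

For large $n$, we can divide $Q$ into congruent cells of width $x\in[\varepsilon,2\varepsilon]$ and height $y\in[\sqrt2,\sqrt2+\varepsilon]$. The *sweep* starts at the depot, follows the horizontal midlines of the rows in alternating directions, and returns. Its length is $A/y+O(\sqrt A)$. Let $h_v$ be the distance from customer $v$ to the midline of its row. Conditionally on the cell of $v$, its mean is $y/4$.

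*Meetings anywhere.* The truck follows the sweep, and the drone serves the customers of each cell in turn. Allot time $\tau_v=2(h_v+x)/\alpha$ to customer $v$. This suffices for a flight via $v$ between any two points on the midline of its cell. During these flights the truck keeps moving, and it waits only if it reaches the end of the cell.

A cell thus takes time at most $\max\{x,Y\}$, where $Y$ is the sum of $\tau_v$ over its customers. We have
$$\mathbb EY=\alpha xy\cdot\frac2\alpha\Bigl(\frac y4+x\Bigr)=x(1+O(\varepsilon)).$$
Also, $Y$ is a sum of $n$ independent terms, each of size $O(1/\alpha)$ and nonzero with probability $xy/A$. Hence $\operatorname{Var}Y=O(x/\alpha)$, and
$$\mathbb E\max\{x,Y\}\le\max\{x,\mathbb EY\}+\sqrt{\operatorname{Var}Y}=x(1+O(\varepsilon)).$$
Summing over the $A/(xy)$ cells and adding the rest of the sweep gives $\mathbb EZ^{\rm free}(U_n)\le(1/\sqrt2+O(\varepsilon))A$.

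*Meetings at customers.* For each cell $j$, choose the customer in $Q$ nearest to the center of the cell, and let $R_j$ be its distance from that center. The truck visits the chosen customers in sweep order. At each of them, it waits while the drone serves the $N_j$ customers of the cell by loops. The expected duration is at most
$$\frac Ay+O(\sqrt A)+\frac{2n}\alpha\Bigl(\frac y4+x\Bigr)+2\sum_j\mathbb E\bigl[R_j(1+N_j/\alpha)\bigr]. \tag{14}$$

A disc of radius $r\le\operatorname{diam}Q$ centered in $Q$ meets $Q$ in area at least $r^2/8$. Thus $\Pr(R_j>r)\le e^{-\alpha r^2/8}$, and $\mathbb ER_j^2=O(\varepsilon^4)$. The variable $N_j$ is binomial with mean at most $\alpha$, so $\mathbb E(1+N_j/\alpha)^2=O(1)$. By the Cauchy–Schwarz inequality, each of the $O(A/\varepsilon)$ terms in the last sum of (14) is $O(\varepsilon^2)$. Therefore
$$\mathbb EZ(U_n)\le\Bigl(\frac1y+\frac y2+O(\varepsilon)\Bigr)A=(\sqrt2+O(\varepsilon))A.$$

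### 6.2 Lower bounds

For $B\subseteq\mathbb R^2$, put $\varphi(v,B)=\min\{\operatorname{dist}(v,B),1/\sqrt2\}$. For a tree $\Gamma$ drawn with straight edges, define
$$D(\Gamma)=\frac2\alpha\sum_{v\in U_n\setminus\{v_0\}}\varphi(v,\Gamma).$$
The next lemma says that no short tree passes close to most customers, even if it is chosen after the customers are known. Its proof is in the Appendix.

**Lemma 6.1.** *Fix $\alpha$ with $\varepsilon\le1/10$. With probability tending to $1$ as $n\to\infty$, every tree $\Gamma$ that has the depot as a vertex and length $c(\Gamma)\le2A$ satisfies*
$$c(\Gamma)+D(\Gamma)\ge(\sqrt2-11\varepsilon)A.$$

Suppose that the event in the lemma occurs. We only need to consider solutions of duration $t\le2A$, since longer ones satisfy the bounds below trivially.

*Meetings anywhere.* Apply Lemma 4.1 to a solution for any $V\supseteq U_n$. Part (b) gives a tree $\Gamma$ with $t\ge c(\Gamma)$, and part (a) gives $t\ge D(\Gamma)$. Hence $2t\ge(\sqrt2-11\varepsilon)A$. For large $n$, it follows that $\mathbb EZ^{\rm free}(U_n)\ge(1/\sqrt2-O(\varepsilon))A$.

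*Meetings at customers.* Call a customer *crowded* if another node of $U_n$ lies within distance $\varepsilon^3$ of it, and let $K$ be the number of crowded customers. A given customer is crowded with probability at most $n\pi\varepsilon^6/A=\pi\varepsilon^2$. Thus $\mathbb EK\le\pi\varepsilon^2n$.

Apply Lemma 4.1(b) to a solution for $U_n$, and root $\Gamma$ at the depot. Each customer in $S$ that is not crowded has a parent edge longer than $\varepsilon^3$. Therefore
$$|X|\le|S|-1\le K+2A/\varepsilon^3=K+2\varepsilon n.$$
Since $\varphi\le1$, and $\varphi(v,\Gamma)=0$ for $v\in S$, we obtain
$$t\ge c(\Gamma)+D(\Gamma)-\frac{2|X|}\alpha\ge(\sqrt2-15\varepsilon)A-\frac{2K}\alpha.$$
As $\mathbb E[2K/\alpha]\le2\pi\varepsilon^2A$, we conclude that $\mathbb EZ(U_n)\ge(\sqrt2-O(\varepsilon))A$ for large $n$. This completes the proof of Theorem 6.1. □

## 7 Conclusions

Cancelling orders can lengthen an optimal TSP-D tour, and the largest possible factor equals the largest possible gain from additional meeting points. For a drone of unlimited range that is never slower than the truck, we have determined this factor whenever $\alpha\ge2+1/\beta$. For proportional travel times, it is below $3+\sqrt2$ at every speed.

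The exact value remains open for $\alpha<2+1/\beta$. This includes the common benchmark $\alpha=\beta=2$, where it lies between $3/2$ and $7/4$. Observation 4.2 shows that the formula $F(\alpha,\beta)$ does not hold for all speeds, since $F(1,1)=1$. A second open case is the Euclidean plane with proportional travel times, where Theorem 6.1 and Corollary 5.1 place the supremum over all speeds between $2$ and $3+\sqrt2$. Finally, with several drones the flights no longer divide the truck route into consecutive operations, so the argument of Section 5 does not apply directly.

## Appendix

### Proof of Lemma 6.1

We first prove the corresponding inequality for an integral. The points within distance $r$ of a tree $\Gamma$ cover an area of at most $2r\,c(\Gamma)+\pi r^2$. To see this, start with the disc around the depot and add the edges one at a time, keeping the tree connected. The neighborhood of a new edge $e$ has area $2r\,c(e)+\pi r^2$, and the disc around one of its endpoints is already covered. Hence
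$$2\int_Q\varphi(v,\Gamma)\,dv\ge2\int_0^{1/\sqrt2}\bigl(A-2r\,c(\Gamma)-\pi r^2\bigr)\,dr\ge\sqrt2A-c(\Gamma)-1. \tag{15}$$

Next, we approximate all trees of length at most $2A$ by a small family of finite sets. Doubling the edges of $\Gamma$ gives a closed curve from the depot of length at most $4A$. Follow this curve for $J=\lceil4A/\varepsilon\rceil$ steps of arc length $\varepsilon$, staying at the depot once the curve ends. Round the starting point and the point reached after each step to a nearest point of $\varepsilon\mathbb Z^2$, and let $B$ be the resulting set.

Every point of $\Gamma$ is within $2\varepsilon$ of $B$, and conversely. So $|\varphi(v,\Gamma)-\varphi(v,B)|\le2\varepsilon$ for all $v$. Consecutive rounded points differ by at most $2\varepsilon$ in each coordinate, and the first is the origin. Thus at most $25^J$ sets $B$ can arise.

By the inequality of Hoeffding [1963], a sum of $n$ independent variables with values in $[0,1]$ falls more than $\varepsilon n$ below its mean with probability at most $e^{-2\varepsilon^2n}$. For a fixed $B$, the inequality
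$$\sum_{v\in U_n\setminus\{v_0\}}\varphi(v,B)\ge\alpha\int_Q\varphi(v,B)\,dv-\varepsilon n \tag{16}$$
therefore fails with probability at most $e^{-2A/\varepsilon^2}$. Since $\varepsilon\le1/10$ and $4\ln25<20$, we have $25^Je^{-2A/\varepsilon^2}\to0$ as $n\to\infty$. With probability tending to $1$, inequality (16) thus holds for all the sets $B$ at once.

On this event, replace $B$ by $\Gamma$ on both sides of (16), which loses at most $4\varepsilon n$. Multiplying by $2/\alpha$ and using (15) and $\varepsilon A\ge1$, we obtain
$$D(\Gamma)\ge\sqrt2A-c(\Gamma)-1-10\varepsilon A\ge(\sqrt2-11\varepsilon)A-c(\Gamma).\qquad\square$$
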